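# A SHORT PROOF OF THE LOCAL CONVERGENCE OF THE TWO-STEP GAUSS-NEWTON-WERNER METHOD, WITH CORRECTED ERROR CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the local convergence theorem of Argyros and George for the two-step Gauss-Newton-Werner method. We keep their convergence ball and their hypotheses: a Jacobian of full column rank, average Lipschitz conditions on two derivatives, and a solvable radius equation. The three error bounds of that theorem can fail with the constants as printed. We prove them after correcting one limit of integration and evaluating the constants at upper bounds for the errors, such as the larger initial error. Two examples show that neither correction can be omitted.

**MSC.** 65H10, 65J15, 49M15.

**Keywords.** Gauss-Newton method, Werner's method, local convergence, least squares problem, average Lipschitz condition.

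## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^j$ be open and convex, and let $F:\Omega\to\mathbb R^i$ be differentiable, with $i\ge j$. For a matrix $A$ of full column rank, write $A^\dagger=(A^TA)^{-1}A^T$. A solution $p$ of

$$\min_{x\in\Omega}\ \tfrac12\|F(x)\|^2 \tag{1.1}$$

can be approximated from two points $x_0,y_0$ by the iteration

$$z_n=\frac{x_n+y_n}{2},\qquad x_{n+1}=x_n-F'(z_n)^\dagger F(x_n),\qquad y_{n+1}=x_{n+1}-F'(z_n)^\dagger F(x_{n+1}). \tag{1.2}$$

For $i=j$ this is the method studied by Werner [10].

Iakymchuk, Shakhno and Yarmola [7] analyzed (1.2) under the average Lipschitz conditions of Wang [8]. Argyros and George [1, Theorem 2.5] refined their result by means of a center condition and a restricted domain; see also [2]. The proof in [1], which follows [7], quotes two lemmas on perturbed matrices and two on monotonicity. It then carries the third-order error estimates for both substeps through an induction.

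The proof given here is simpler in three respects:

(a) No perturbation theory of the pseudoinverse is quoted. One identity from the normal equations takes its place, and the monotonicity lemmas are not needed.

(b) A single lemma covers both substeps of every iteration.

(c) Convergence follows from a one-line estimate that involves only $F'$. The third-order bounds are read off afterwards and play no part in the induction.

The convergence assertion of [1, Theorem 2.5] is proved as stated there. Its error bounds are false as printed, and we prove them with two corrections. First, the upper limit $(\|x_0-p\|+\|y_0-p\|)/2$ in the constant $\lambda$ should read $\|x_0-p\|+\|y_0-p\|/2$. Second, the constants are evaluated in [1] at the three initial errors, which need not bound the corresponding later errors. We allow any upper bounds within the radius of convergence. The larger initial error is always such a bound, and when $y_0=x_0$ the second correction changes nothing.

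Several ingredients are known. Lemma 2.2 is a form of Wedin's perturbation bound for linear least squares [9] (see also [6, Chapter 20]), for which we give a direct proof. The splitting of the error into a linearization term and a residual term is standard [4, 5]. The midpoint estimate (2.12) is the one used in [1, 7]. For equations, Argyros and Ren [3] analyzed methods of Werner type using only the first derivative. Our contribution is the shorter argument and the corrected statement.

Section 2 contains the whole proof. Section 3, which the proof does not use, gives special cases and the two counterexamples.

## 2. LOCAL CONVERGENCE ANALYSIS

Vector norms are Euclidean, and operator norms are the induced ones. Put $d(x)=\|x-p\|$, and let $\bar U(p,\rho)$ be the closed ball with center $p$ and radius $\rho$.

**Definition 2.1** ([1, 8]). Let $0<R_0\le R_1$ with $\bar U(p,R_1)\subset\Omega$, and let $L_0,L,M$ be positive non-decreasing functions. The *center-Lipschitz condition* is

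$$\|F'(x)-F'(p)\|\le\int_0^{d(x)}L_0(u)\,du,\qquad x\in\bar U(p,R_1). \tag{2.1}$$

The *restricted Lipschitz conditions* are

$$\|F'(x)-F'(y)\|\le\int_0^{\|x-y\|}L(u)\,du, \tag{2.2}$$

$$\|F''(x)-F''(y)\|\le\int_0^{\|x-y\|}M(u)\,du, \tag{2.3}$$

for $x,y\in\bar U(p,R_0)$. We use them only when $\|x-y\|\le 3R_0/2$.

All the linear algebra we need is in the next lemma.

**Lemma 2.2.** *Let $A,B\in\mathbb R^{i\times j}$. Suppose that $A$ has full column rank, $\beta=\|A^\dagger\|$ and $\|B-A\|\le\varepsilon<1/\beta$. Then $B$ has full column rank, and for all $g,r\in\mathbb R^i$ with $A^Tr=0$,*

$$\|B^\dagger(g+r)\|\le\frac{\beta}{1-\beta\varepsilon}\bigl(\|g\|+\beta\varepsilon\|r\|\bigr). \tag{2.4}$$

*Proof.* Every $\xi\in\mathbb R^j$ satisfies $\xi=A^\dagger B\xi-A^\dagger(B-A)\xi$, so

$$(1-\beta\varepsilon)\|\xi\|\le\|A^\dagger B\xi\|. \tag{2.5}$$

Hence $B$ is injective, and $P=BB^\dagger$ is the orthogonal projector onto its range. Take $\xi=B^\dagger(g+r)$. Since $A^\dagger r=0$ and $B^T(I-P)=0$,

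$$A^\dagger B\xi=A^\dagger Pg-A^\dagger(I-P)r=A^\dagger Pg+(A^TA)^{-1}(B-A)^T(I-P)r.$$

As $\|(A^TA)^{-1}\|=\beta^2$, the right side has norm at most $\beta\|g\|+\beta^2\varepsilon\|r\|$. Now apply (2.5). ∎

Set $\alpha=\|F(p)\|$, $\beta=\|F'(p)^\dagger\|$ and

$$\mu(t)=\frac\beta8\int_0^tM(u)(t-u)^2du+\beta t\Bigl(\int_0^{3t/2}L(u)\,du+\int_0^tL_0(u)\,du\Bigr)+\sqrt2\,\alpha\beta^2\int_0^tL_0(u)\,du-t.$$

We work under the conditions $(\mathcal C)$ of [1]:

- $(\mathcal C_1)$ The point $p$ solves (1.1), $F$ is twice Fréchet-differentiable on $\bar U(p,R_1)$, and $F'(p)$ has full column rank.
- $(\mathcal C_2)$ Conditions (2.1)–(2.3) hold, where $R_0\le R_1$ is the smallest positive solution of $\beta\int_0^tL_0(u)\,du=1$.
- $(\mathcal C_3)$ The function $\mu$ has a smallest positive zero $R^*\le R_0$, and $\beta\int_0^{R^*}L_0(u)\,du<1$.

The further assumption $L_0\le L$ made in [1] is not needed.

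Write the averages as integrals over $[0,1]$:

$$\bar L_0(t)=\int_0^1L_0(\theta t)\,d\theta,\qquad \bar L(t)=\int_0^1L(\theta t)\,d\theta,\qquad \bar M(t)=\frac18\int_0^1(1-\theta)^2M(\theta t)\,d\theta.$$

In this form they are visibly non-decreasing. So is $\kappa(t)=\beta/(1-\beta t\bar L_0(t))$ on $[0,R^*]$. For $a,b,c\in[0,R^*]$ define

$$\begin{gathered}\delta=\kappa(c)\bar M(a),\qquad \lambda=\tfrac32\,\kappa(c)\bar L\bigl(a+\tfrac b2\bigr),\qquad \tau=\sqrt2\,\alpha\beta\,\kappa(c)\bar L_0(c),\\ q=\lambda a+\tau,\qquad \gamma=\kappa(a)\bar M(a)a^2+q.\end{gathered} \tag{2.6}$$

For $(a,b,c)=(d(x_0),d(y_0),d(z_0))$, the substitution $u=\theta t$ shows that $\delta,\lambda,\tau,\gamma$ are the constants of [1], with the upper limit $a+b/2$ in $\lambda$. This is the limit that agrees with $\mu$, since

$$\mu(t)=\frac{\beta t}{\kappa(t)}\bigl(\gamma(t,t,t)-1\bigr).$$

In particular, $\gamma(R^*,R^*,R^*)=1$. All the quantities (2.6) are non-decreasing in $a,b,c$, and $\gamma-q$ is strictly increasing in $a$. Therefore

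$$q<1,\qquad q\le\gamma\le1,\qquad\text{and}\qquad \gamma<1\ \text{ if } a<R^*. \tag{2.7}$$

We now estimate one substep.

**Lemma 2.3.** *Assume $(\mathcal C)$ and let $a,b,c\in[0,R^*]$. Let $z=(v+w)/2$, and suppose that $d(x),d(v)\le a$, $d(w)\le b$ and $d(z)\le c$. Then $x^+=x-F'(z)^\dagger F(x)$ is well defined, and*

$$d(x^+)\le q\max\{d(x),d(z)\}, \tag{2.8}$$

$$d(x^+)\le\delta\,d(x)^3+\tfrac\lambda3\,\|v+w-x-p\|\,d(x)+\tau\,d(z). \tag{2.9}$$

*Proof.* Put $h=x-p$, $m=(x+p)/2$ and $g=F(x)-F(p)-F'(z)h$. Since $p$ solves (1.1), we have $F'(p)^TF(p)=0$. Apply Lemma 2.2 with $A=F'(p)$, $B=F'(z)$, $r=F(p)$ and $\varepsilon=\bar L_0(d(z))\,d(z)$. It shows that $x^+$ is well defined. As $x^+-p=-B^\dagger(g+r)$, it also gives

$$d(x^+)\le\kappa(c)\|g\|+\tfrac{\tau}{\sqrt2}\,d(z). \tag{2.10}$$

It remains to bound $g$, which we do in two ways. Let $K=\bar L(a+b/2)$, so that $\kappa(c)K=2\lambda/3$. By (2.2), $K$ is a Lipschitz constant for $F'$ on pairs of points of $\bar U(p,R^*)$ at distance at most $a+b/2$. The pairs $(p,z)$, $(m,z)$ and $(p+\theta h,p)$, $0\le\theta\le1$, are of this kind.

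First, write $g=\int_0^1[F'(p+\theta h)-F'(z)]h\,d\theta$ and compare both derivatives with $F'(p)$. This yields

$$\|g\|\le K\bigl(\tfrac12d(x)+d(z)\bigr)d(x)\le\tfrac32Ka\max\{d(x),d(z)\}, \tag{2.11}$$

and (2.8) follows from (2.10).

Second, write $g=\varphi(1)+[F'(m)-F'(z)]h$, where

$$\varphi(t)=F\bigl(m+\tfrac t2h\bigr)-F\bigl(m-\tfrac t2h\bigr)-tF'(m)h.$$

Then $\varphi(0)=\varphi'(0)=0$. For $0\le t\le 1$, condition (2.3) gives

$$\|\varphi''(t)\|=\tfrac14\bigl\|\bigl[F''(m+\tfrac t2h)-F''(m-\tfrac t2h)\bigr](h,h)\bigr\|\le\tfrac14\,d(x)^3\int_0^tM(\theta a)\,d\theta.$$

Insert this in $\varphi(1)=\int_0^1(1-t)\varphi''(t)\,dt$ and exchange the order of integration to get $\|\varphi(1)\|\le\bar M(a)d(x)^3$. Thus

$$\|g\|\le\bar M(a)\,d(x)^3+K\|z-m\|\,d(x). \tag{2.12}$$

Since $2(z-m)=v+w-x-p$, (2.9) follows from (2.10). ∎

Let $s_n=\max\{d(x_n),d(y_n)\}$. The main result is as follows.

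**Theorem 2.4.** *Assume $(\mathcal C)$ and let $x_0,y_0\in\bar U(p,R^*)$. Then the sequences $\{x_n\},\{y_n\},\{z_n\}$ of (1.2) are well defined, stay in $\bar U(p,s_0)\subset\bar U(p,R^*)$ and converge to $p$. If $n\ge0$ and $a,b,c\in[0,R^*]$ satisfy*

$$\max\{d(x_n),d(x_{n+1})\}\le a,\qquad d(y_n)\le b,\qquad d(z_n)\le c, \tag{2.13}$$

*then, with the constants (2.6),*

$$d(x_{n+1})\le\delta\,d(x_n)^3+\lambda\,d(x_n)d(y_n)+\tau\,d(z_n), \tag{2.14}$$

$$d(y_{n+1})\le\delta\,d(x_{n+1})^3+\tfrac\lambda3\bigl(d(x_n)+d(y_n)+d(x_{n+1})\bigr)d(x_{n+1})+\tau\,d(z_n), \tag{2.15}$$

$$s_{n+1}\le q\,s_n\le\gamma\,s_n. \tag{2.16}$$

*The choice $a=b=c=s_0$ satisfies (2.13) for every $n$, and gives $s_{n+1}\le\gamma s_n\le\dots\le\gamma^{n+1}s_0$. For this choice $q<1$, and $\gamma<1$ when $s_0<R^*$.*

*Proof.* Let $q_*=q(R^*,R^*,R^*)$, so that $q_*<1$ by (2.7). Suppose that $s_n\le R^*$, and note that $d(z_n)\le s_n$. Use Lemma 2.3 with $(v,w)=(x_n,y_n)$ and $a=b=c=R^*$. For $x=x_n$, (2.8) gives $d(x_{n+1})\le q_*s_n$. For $x=x_{n+1}$, it then gives $d(y_{n+1})\le q_*s_n$. By induction, the method is well defined and $s_n\le q_*^ns_0$. This proves the first assertion.

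Now let $a,b,c$ satisfy (2.13), and make the same two applications of Lemma 2.3 with these values. Estimate (2.8) gives (2.16). The vector $v+w-x-p$ equals $y_n-p$ in the first application and $(x_n-p)+(y_n-p)-(x_{n+1}-p)$ in the second. Hence (2.9) gives (2.14), even with $\lambda/3$ in place of $\lambda$, and (2.15). The last assertions follow from $s_n\le s_0$ and (2.7). ∎

## 3. SPECIAL CASES AND APPLICATIONS

**Remark 3.1.** (a) If $\alpha=0$, then $\tau=0$. If $L_0,L,M$ are constants, then $\bar L_0=L_0$, $\bar L=L$ and $\bar M=M/24$.

(b) Estimate (2.11) compares $F'$ only with $F'(p)$, so the center condition suffices for convergence. Suppose that $p$ solves (1.1), that $F'(p)$ has full column rank, and that $F'$ is continuous and satisfies (2.1) on $\bar U(p,\rho)\subset\Omega$, where

$$\beta\bar L_0(\rho)\bigl(\tfrac52\rho+\alpha\beta\bigr)<1.$$

Then (2.10) and (2.11) hold with $a=c=\rho$ and $K=\bar L_0(\rho)$. The first paragraph of the proof of Theorem 2.4 gives convergence for all $x_0,y_0\in\bar U(p,\rho)$, with ratio $\kappa(\rho)\bar L_0(\rho)(\tfrac32\rho+\alpha\beta)<1$.

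In [1, Example 3.2] one has $\alpha=0$, $\beta=1$ and $L_0=e-1$. Every $\rho<2/(5(e-1))\approx0.2328$ is thus admissible, compared with the radius $0.2263$ reported there.

**Remark 3.2.** Let $y_0=x_0$ and $s=s_0$. The choice $a=b=c=s$ is then exactly the one made in [1]. The only difference is that [1] prints $\lambda'=\kappa(s)\bar L(s)\le\frac23\lambda$ in place of $\lambda$. We check that the first and third bounds of [1] hold even with $\lambda'$.

The distances involved in (2.11), and in (2.12) for $x=x_n$, are at most $s$. Hence $K=\bar L(s)$ may be used there, and (2.14) holds with $\lambda'/2$ in place of $\lambda$.

Put $k=\lambda's$, $E=\delta s^2+\tau/\sqrt2$ and $\zeta=E+k/2$. Then (2.10)–(2.12) give

$$d(x_{n+1})\le\zeta s_n,\qquad d(y_{n+1})\le\bigl(k\zeta+\tfrac12k\zeta^2+\tfrac{\tau}{\sqrt2}\bigr)s_n.$$

Since $k+\zeta\le\gamma\le1$, we have $k\zeta\le k-k^2\le\frac14$. Also $\frac12k\zeta^2=\frac12k\zeta E+\frac14k^2\zeta\le\frac18E+k^2$. The second factor is therefore at most $k+\frac18E+\tau/\sqrt2$. As $9/8<\sqrt2$, both factors are at most $\delta s^2+\lambda's+\tau$, which is the printed $\gamma$.

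The remaining bound does need the corrected $\lambda$, even when $y_0=x_0$.

**Example 3.3.** Let $\Omega=\mathbb R$, $F(x)=x+x^2/2$ and $p=0$. Then $\alpha=0$ and $\beta=1$, and $(\mathcal C)$ holds with $L_0=L=M=1$. Here $\mu(t)=t^3/24+5t^2/2-t$, so $R^*>1/5$. For $x_0=y_0=-1/5$ we find

$$x_1=\tfrac1{40},\qquad d(y_1)=\tfrac{17}{64}\,x_1.$$

The printed constants are $\delta=5/96$, $\lambda'=5/4$ and $\tau=0$. With them, the right side of (2.15) for $n=0$ is $\bigl(\frac1{30720}+\frac{17}{96}\bigr)x_1$, which is less than $d(y_1)$. With $\lambda=15/8$ from (2.6), the middle term of (2.15) equals $d(y_1)$ exactly.

Finally, (2.13) cannot be replaced by the choice $(a,b,c)=(d(x_0),d(y_0),d(z_0))$, whichever limit is used in $\lambda$.

**Example 3.4.** Let $\varepsilon>0$ be small. Let $\psi\in C^2(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $\psi''(t)=\min\{t/5,\varepsilon\}$ for $t\ge0$. On $\Omega=\mathbb R$ define

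$$F(x)=\bigl(x+\psi(x),\ \alpha+\psi(-x)\bigr)^T,\qquad\alpha=\frac7{10\varepsilon}.$$

Since $\psi\ge0$, the point $p=0$ solves (1.1), and $\beta=1$. Conditions (2.1)–(2.3) hold with

$$L_0(u)=\min\{\varepsilon^2+u/5,\ \varepsilon\},\qquad L=\varepsilon,\qquad M=\tfrac15.$$

As $\varepsilon\to0$, we have $\mu(1)\to\frac1{120}+\frac{7\sqrt2}{10}-1<0$. Moreover, $\mu(R_0)>0$ and $\mu(t)/t$ is increasing. Hence $(\mathcal C)$ holds with $R^*>1$.

Take $x_0=1$ and $y_0=2\varepsilon^2-1$. Then $z_0=\varepsilon^2$ and $F'(z_0)=(1+\varepsilon^4/10,\,0)^T$. Since $\psi(1)=\varepsilon/2+O(\varepsilon^2)$,

$$x_1=-\tfrac\varepsilon2+O(\varepsilon^2),\qquad y_1=O(\varepsilon^5),\qquad z_1=-\tfrac\varepsilon4+O(\varepsilon^2).$$

Next, $F'(z_1)=(1,-\omega)^T$ with $\omega=z_1^2/10=\varepsilon^2/160+O(\varepsilon^3)$. A substep with this matrix sends any $x=O(\varepsilon)$ to $\omega\alpha+O(\varepsilon^3)$. Thus $x_2$ and $y_2$ are both $\frac7{1600}\varepsilon+O(\varepsilon^2)$.

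At the initial errors, the constants satisfy $\delta=O(1)$, $\lambda=O(\varepsilon)$, $\tau=O(\varepsilon)$ and $\gamma=\frac1{120}+O(\varepsilon)$. For $n=1$ the right sides of (2.14) and (2.15) are therefore $O(\varepsilon^2)$, while $s_2/s_1\to\frac7{800}>\frac1{120}$. For small $\varepsilon$, all three bounds fail at $n=1$.

## REFERENCES

[1] I.K. Argyros, S. George, *Local convergence of a two-step Gauss-Newton Werner-type method for solving least squares problems*, J. Numer. Anal. Approx. Theory, 53 (2024), no. 1. DOI:10.33993/jnaat531-1165.

[2] I.K. Argyros, R. Iakymchuk, S.M. Shakhno, H.P. Yarmola, *On an improved convergence analysis of a two-step Gauss-Newton type method under generalized Lipschitz conditions*, Carpathian J. Math., 36 (2020).

[3] I.K. Argyros, H. Ren, *On the convergence of efficient King-Werner-type methods of order $1+\sqrt2$*, J. Comput. Appl. Math., 285 (2015), pp. 169–180.

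[4] J. Chen, W. Li, *Convergence of Gauss-Newton's method and uniqueness of the solution*, Appl. Math. Comput., 170 (2005), pp. 686–705.

[5] O.P. Ferreira, M.L.N. Gonçalves, P.R. Oliveira, *Local convergence analysis of Gauss-Newton's method under majorant condition*, arXiv:1003.5004.

[6] N.J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[7] R.P. Iakymchuk, S.M. Shakhno, H.P. Yarmola, *Convergence analysis of a two-step modification of the Gauss-Newton method and its applications*, J. Numer. Appl. Math., 3(126) (2017), pp. 61–74.

[8] X. Wang, *Convergence of Newton's method and uniqueness of the solution of equations in Banach space*, IMA J. Numer. Anal., 20 (2000), pp. 123–134.

[9] P.-Å. Wedin, *Perturbation theory for pseudo-inverses*, BIT, 13 (1973), pp. 217–232.

[10] W. Werner, *Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung*, Numer. Math., 32 (1979), pp. 333–342.
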